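# The Logarithmic Approximation Ratio for k-Anonymity Is Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table is k-anonymous if each record is identical to at least k−1 others. Minimizing the number of cells suppressed to achieve this is NP-hard. For fixed k, Park and Shim gave a polynomial-time $2(1+\ln 2k)$-approximation, but the published lower bounds only exclude ratios very close to 1.

We show that the logarithm is necessary unless P = NP. For every sufficiently large fixed k, it is NP-hard to approximate k-anonymity within $\ln k-O(\ln\ln k)$. This holds for binary tables with n records and at most $\log_2 n$ attributes. The ratio of Park and Shim is therefore optimal up to a factor of $2+o(1)$. For the k-minimum suppression length sum problem, on which their algorithm is based, the approximation threshold is $(1+o(1))\ln k$.

**Keywords:** anonymity, data publishing, suppression, hardness of approximation, set cover

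## 1. INTRODUCTION

The publisher of a table of personal data wants to hide individuals and to keep as much of the data as possible. In the k-anonymity model [25], the publisher replaces cells with the symbol $*$ until every record is identical to at least k−1 other records. The loss is the number of suppressed cells [20]. For example, the records 1100, 1000, 0011 and 0010 can be released as two copies of `1*00` and two copies of `001*`. This achieves 2-anonymity with a loss of 4.

Approximation ratios for this problem improved from $O(k\log k)$ [20] to $O(k)$ [1], and then to $O(\log k)$ [22, 12]. The algorithm of Park and Shim [22] runs greedy set cover on closed frequent itemsets. It takes polynomial time when the number of attributes is logarithmic, and its basic version takes polynomial time when k is fixed.

It has been open whether the logarithm belongs to the problem or only to the method. Chakaravarthy, Pandit and Sabharwal [7] asked whether the ratio can be improved for tables with $O(\log n)$ attributes. They also asked for a lower bound better than their $6238/6237$.

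The hardness of set cover does not answer these questions. A set cover instance lists the sets that may be used. In k-anonymity, any k records may form a group, and the costs of different groups are strongly related. A reduction must make the intended groups cheap without creating other useful groups.

The contributions of this paper are the following. They hold for every sufficiently large fixed k, under deterministic reductions.

- We prove that k-anonymity is NP-hard to approximate within $\ln k-O(\ln\ln k)$, even for binary tables with at most $\log_2 n$ attributes. Unless P = NP, the best polynomial-time ratio is thus $\Theta(\log k)$.
- We prove the same bound for the k-minimum suppression length sum problem of [22]. It matches the greedy ratio $1+\ln 2k$, including the leading constant.
- We obtain the same leading constant for partitioning a family of sets into blocks of at most k sets so as to minimize the total size of the unions.

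The results are asymptotic in k. For k-anonymity itself, a factor of $2+o(1)$ remains between the upper and lower bounds.

## 2. RELATED WORK

We first review k-anonymity and then the sources of our techniques.

Meyerson and Williams [20] proved NP-hardness for $k\ge3$. Aggarwal et al. [1] gave an $O(k)$-approximation that is polynomial for all k. Gionis and Tassa [12] obtained $O(\log k)$ in time $O(n^{2k})$ for several loss measures, and Kenig and Tassa [16] extended the itemset approach of [22] to generalization.

Bonizzoni, Della Vedova and Dondi [6] proved APX-hardness for binary tables with $k=3$. Blocki and Williams [5] showed that $k=2$ is polynomial and that $k=3$ is MAX SNP-hard with 27 attributes. The bound $6238/6237$ of [7] holds for $k=7$ and three attributes. We know of no published lower bound for this problem that grows with k.

Logarithmic hardness of set cover is due to Lund and Yannakakis [18] and Feige [11]. Trevisan [26] proved the bound $\ln s-O(\ln\ln s)$ for sets of size at most s. Section 3.3 is a version of their construction, with the agreement analysis used by Moshkovitz [21]. Covering problems are known to remain hard with small intersections [17] or large girth [9]. In those results, the permitted sets are still listed in the input.

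Section 4.1 uses the mod 2 homology cover of a graph. The fact that such covers embed well into Hamming space at small scales is used by Arzhantseva, Guentner and Špakula [3].

Lemma 4.4 is a dense model theorem in the sense of Green and Tao [14]. Its minimax proof follows Gowers [13] and Reingold et al. [24]. Related results for random subsets appear in [4, 10]. We prove the forms that we need.

## 3. PRELIMINARIES

### 3.1 Definitions

Let T be a table with n records. A *group* is a set of its records.

**DEFINITION 3.1:** *The suppression length $a(S)$ of a group S is the number of attributes that are not constant on S. A $(k,2k-1)$-partition is a partition Π of T into groups with sizes between k and $2k-1$. We write*
$$\mathrm{cost}(\Pi)=\sum_{S\in\Pi}|S|\,a(S),\qquad a(\Pi)=\sum_{S\in\Pi}a(S).$$

A group with at least 2k records can be split without increasing the loss. Hence k-anonymity is the problem of minimizing $\mathrm{cost}(\Pi)$ over $(k,2k-1)$-partitions. The *k-minimum suppression length sum* problem minimizes $a(\Pi)$ instead. Note that $\mathrm{cost}(\Pi)\ge k\,a(\Pi)$.

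For a binary table, let $\mathrm{ones}(S)$ be the number of attributes in which some record of S has a 1. For every $t\in S$,
$$\mathrm{ones}(S)-\mathrm{ones}(\{t\})\le a(S)\le \mathrm{ones}(S).\tag{1}$$

We write $[j]=\{1,\dots,j\}$. Averages over finite sets are uniform.

### 3.2 O(log k)-Approximation

The following are the upper bounds that we will match.

**THEOREM 3.2 (Park and Shim [22]):** *For fixed k, the k-minimum suppression length sum problem has a polynomial-time $(1+\ln 2k)$-approximation, and k-anonymity has a polynomial-time $2(1+\ln 2k)$-approximation.*

### 3.3 A Hard Set Cover Problem

A *label cover* instance is a bipartite graph with a map $\pi_{uy}$ from left labels to right labels on each edge uy. A labeling satisfies the edge if $\pi_{uy}$ sends the label of u to the label of y.

**THEOREM 3.3 ([2, 23], in the form used in [11]):** *There is a constant $\gamma<1$ such that the following holds for every fixed $d\ge1$. Consider label cover on simple graphs with left degree $3^d$, right degree $5^d$, $7^d$ left labels and $2^d$ right labels. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma^d$ fraction of the edges.*

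Throughout the paper, $\lambda\ge20$ is an integer and $\delta=1/\lambda$. We will later take $\lambda\approx\ln k$.

**DEFINITION 3.4:** *A gadget instance with parameters $\Delta,\Sigma,B,s$ has a set U of vertices and a set V of gadgets. Each gadget has λ distinct vertices as members, and each vertex is a member of Δ gadgets. The ground set is $V\times[B]$. For each $u\in U$ and $\sigma\in\Sigma$ there is a set $E(u,\sigma)$ of size $s=\Delta B/\lambda$. It contains only pairs $(v,\omega)$ such that u is a member of v.*

In particular, $|V|=\Delta|U|/\lambda$ and the ground set has size $s|U|$.

**LEMMA 3.5:** *For every λ there are parameters with $\Delta,|\Sigma|\le\lambda^{O(1)}$ and $s\le e^\lambda\lambda^{O(1)}$ for which it is NP-hard to distinguish the following gadget instances.*

- ***YES:*** *For some $\sigma^*:U\to\Sigma$, the sets $E(u,\sigma^*(u))$ partition the ground set.*
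- ***NO:*** *For every family of the sets, its size plus the number of pairs it leaves uncovered is at least $(\lambda-3)|U|$.*

**Proof:** Apply Theorem 3.3 with the least d such that $q=5^d\ge\lambda$ and $\gamma^d\le\lambda^{-9}$. Then $d=O(\log\lambda)$. Let U be the left side and Σ the set of left labels.

Fix distinct $\xi_1,\dots,\xi_\lambda\in\mathbb F_q$, and identify the neighbors of each right vertex y with $\mathbb F_q$. For each $\theta\ne0$ and $\theta'$ in $\mathbb F_q$, create a gadget at y whose j-th member is $u_j=\theta\xi_j+\theta'$. Then $\Delta=3^d\lambda(q-1)\ge\lambda^2$. In a random gadget, any two positions hold a uniform pair of distinct neighbors of a uniform right vertex.

We next choose a list of functions $\omega:[2^d]\to[\lambda]$. For each partial function with at most $\lambda(\lambda-1)$ points in its domain, we require some ω to disagree with it on the whole domain. A random ω does so with probability at least $(1-\delta)^{\lambda(\lambda-1)}\ge e^{-\lambda}$. There are at most $(\lambda+1)^{2^d}$ partial functions, so a list of length $\lceil e^\lambda2^d\lambda\rceil$ exists. Replace each function by the λ cyclic shifts of its values, and identify the resulting list with $[B]$.

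For a gadget v at y, put $(v,\omega)$ into $E(u_j,\sigma)$ when $\omega(\pi_{u_jy}(\sigma))=j$. Because of the shifts, every set has size $\Delta B/\lambda$. Under a satisfying labeling, all members of v project to the same right label, so each $(v,\omega)$ is covered exactly once. This proves the YES case.

For the NO case, consider a family $\mathcal F$, and let $I(u)$ be the set of labels that it uses at u. We may assume $|\mathcal F|\le\lambda|U|$. Call u *small* if $|I(u)|\le\lambda^3$. At most a δ fraction of the gadgets have a member that is not small.

Say that two neighbors of y *agree* if they are small and their lists contain labels with the same projection to y. Suppose a random pair of distinct neighbors agrees with probability β. Label each left vertex randomly from its list, or arbitrarily if the list is empty. Label each right vertex by the projection from a random neighbor. This satisfies an expected fraction at least $\beta/\lambda^6$ of the edges, so $\beta\le\lambda^{-3}$. Thus at most a δ fraction of the gadgets have two agreeing members.

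In every remaining gadget, the pairs $(\pi_{u_jy}(\sigma),j)$ with $\sigma\in I(u_j)$ form a partial function. If the gadget is fully covered, the choice of our list gives $\sum_j|I(u_j)|\ge\lambda(\lambda-1)$. Let φ be the fraction of gadgets that are not fully covered. Averaging over gadgets gives
$$|\mathcal F|/|U|\ge(1-2\delta-\varphi)(\lambda-1)\ge\lambda-3-\varphi\lambda .$$
At least $\varphi|V|\ge\varphi\lambda|U|$ pairs are uncovered, which completes the proof. ∎

## 4. HARDNESS OF APPROXIMATING K-ANONYMITY

The reduction has three parts. Section 4.1 builds a finite geometry in which the cost of a set of points counts the lines that it uses heavily. Section 4.2 samples points from this geometry so that only intended lines are useful and covering does not become easier. Both objects have size depending only on k. Section 4.3 then places them on overlapping constant-size regions of a large instance.

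### 4.1 Attributes That Count Lines

**DEFINITION 4.1:** *For $M,K\ge2$, an $(M,K)$-line system is a finite nonempty set X of points with M partitions $\mathcal L_1,\dots,\mathcal L_M$ into sets of size K, called lines. Lines from different partitions share at most one point. The lines in $\mathcal L_c$ have color c, and $\ell_c(x)$ is the line of color c through x.*

We write $N=|\mathcal L_c|=|X|/K$. Note that $N\ge K$.

**EXAMPLE 4.2:** *The rows and columns of $[K]^2$ form a $(2,K)$-line system. Let $Q=A_1\times A_2$, where each $A_i$ contains each symbol independently with probability δ. Regard membership in Q as a binary attribute. A row meets Q with probability at most δ. For large K the diagonal, which has the same size, meets Q with probability close to 1. However, no set can cost much more than $1/\delta$ rows. The next lemma removes this limit.* ∎

**LEMMA 4.3:** *For all $M,K,k\ge2$ there are an $(M,K)$-line system X, a finite list $\mathcal Q$ of subsets of X, and a rational $q_0>0$ such that*
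$$\mu(G)=|\{Q\in\mathcal Q:Q\cap G\ne\emptyset\}|/q_0$$
*has the following properties.*

*(a) Every line has $\mu\le1$, and every point has $\mu=\delta$.*

*(b) If $|G|\le2k$, then $\mu(G)$ is at least $1-3\delta$ times the number of lines that contain more than $\lambda^2$ points of G.*

*(c) If $|G|\le 2k$ and there is no such line, then $\mu(G)\ge|G|/(2\lambda^2)$.*

**Proof:** A free product of finitely many finite groups is residually finite [15]. Hence the free product of M cyclic groups of order K has a finite quotient Γ in which every nonempty reduced word with at most $10k^2$ syllables is nontrivial.

Form a bipartite graph Y by joining each $p\in\Gamma$ to the M left cosets that contain it, one for each factor. Each coset has degree K. A cycle of length 2j gives a trivial reduced word with j syllables, so Y has girth greater than $20k^2$.

*The points and lines.* We add edge sets of Y modulo 2. Let $\partial z$ be the sum modulo 2 of the endpoints of the edges in z. Fix $o\in\Gamma$. Let X consist of the edge sets z such that $\partial z=o+p$ for some $p\in\Gamma$, and denote this p by $p(z)$.

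If H is the coset of the c-th factor containing $p(z)$, define
$$\ell_c(z)=\{z+[p(z),H]+[p',H]:p'\in H\},$$
where $[p,H]$ denotes an edge. We call H the *direction* of this line. The lines of each color partition X into sets of size K.

View z as a vector with one coordinate $z_H$ for each coset H, namely the set of edges of z at H. Let D be the number of coordinates. Two points on a line differ in exactly the coordinate given by its direction. Thus lines of different colors share at most one point.

*The attributes.* For each H, form a set $A_H$ by including each possible value of that coordinate independently with probability δ. Let
$$Q=\{z\in X:z_H\in A_H\text{ for all }H\}.$$
Since δ is rational, this is the uniform distribution on a finite list $\mathcal Q$. Set $q_0=\delta^{D-1}|\mathcal Q|$, so that $\mu(G)=\Pr[Q\cap G\ne\emptyset]/\delta^{D-1}$. The points of a line share $D-1$ coordinates, and (a) follows.

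*Nearby points.* Let $|G|\le2k$. Join two points of G if their Hamming distance is at most 2k. Consider one connected component $G'$ and fix a root $y\in G'$.

Every other $z\in G'$ differs from y in at most $4k^2$ coordinates. By the girth bound, $z+y$ has no cycle. Its boundary is $p(y)+p(z)$, so it is a path from $p(y)$ to $p(z)$. The cosets on this path are exactly the coordinates in which z and y differ. All these paths lie in the ball of radius $8k^2+1$ around $p(y)$, which is a tree.

Call z a *child* of the line through z whose direction is the last coset on its path. If a line ℓ has direction H, then $z\in G'\cap\ell$ is a child of ℓ exactly when $z_H\ne y_H$. Indeed, $p(z)$ is adjacent to H, so a path in the tree that visits H and ends at $p(z)$ has H as its last coset. Hence the number $n_\ell$ of children of ℓ satisfies
$$n_\ell\ge|G'\cap\ell|-1,\qquad \sum_\ell n_\ell=|G'|-1 .$$

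Let $\mathcal E_\ell$ be the event that Q contains a child of ℓ and $y_H\notin A_H$. Its probability is $\delta^{D-1}\phi(n_\ell)$, where
$$\phi(j)=(1-\delta)\bigl(1-(1-\delta)^j\bigr).$$

These events are disjoint. Suppose that $\mathcal E_\ell$ and $\mathcal E_{\ell'}$ both occur, with directions $H,H'$ and children $z,z'\in Q$. Since $z'_H\in A_H$ and $y_H\notin A_H$, the path of $z'$ visits H. Similarly, the path of z visits $H'$. Each of $H,H'$ is then an ancestor of the other in the tree, so $H=H'$. The two paths agree up to H, which gives $\ell=\ell'$.

The event $y\in Q$ is disjoint from all of them. Therefore
$$\mu(G')\ge\delta+\sum_\ell\phi(n_\ell).\tag{2}$$

*Distant points.* Two points in different components both belong to Q with probability at most $\delta^{D+2k+1}$. There are at most $2k^2$ such pairs, and $2k^2\delta^{2k+2}\le\delta^2$. Since each component has $\mu\ge\delta$, Bonferroni's inequality gives
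$$\mu(G)\ge(1-\delta)\sum_{G'}\mu(G').\tag{3}$$

The points of G on any one line lie in one component. Also $\phi(\lambda^2)\ge(1-\delta)(1-e^{-\lambda})\ge(1-\delta)^2$. Thus (2) and (3) give (b). By concavity, $\phi(j)\ge(1-\delta)^2j/\lambda^2$ for $j\le\lambda^2$, and they also give (c). ∎

### 4.2 Sampling Points without Making Covering Easier

We will keep only a small random fraction of the lines. The next lemma replaces any choice among the kept lines by a fractional choice defined on all of X. It is important that the replacement for one color does not depend on the choices made for other colors.

In this section, $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ with the other parameters fixed. All estimates are uniform over line systems.

**LEMMA 4.4:** *Fix $M\ge2$ and $\rho,\varepsilon\in(0,1)$. In an $(M,K)$-line system, form $R_c\subseteq\mathcal L_c$ by keeping each line independently with probability ρ. With probability $1-o(1)$, there are functions $f_{c,F}:X\to[0,1]$, for all $c\in[M]$ and $F\subseteq R_c$, such that*
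$$\mathbb E_xf_{c,F}(x)\le\frac{|F|}{\rho N}+\varepsilon$$
*and, for all $C\subseteq[M]$ and all choices $F_c\subseteq R_c$,*
$$\mathbb E_x\prod_{c\in C}\bigl(1-f_{c,F_c}(x)\bigr)\le\rho^{-|C|}\Pr_x\bigl[\ell_c(x)\in R_c\setminus F_c\text{ for all }c\in C\bigr]+\varepsilon .$$

**Proof:** Fix a color c. Norms and inner products on $\mathcal L_c$ use the uniform probability measure. Let Φ consist of the functions
$$\varphi(\ell)=\mathbb E_{x\in\ell}\prod_{c'\ne c}g_{c'}(\ell_{c'}(x)),\qquad g_{c'}:\mathcal L_{c'}\to\{0,1\}.\tag{4}$$
Let Ψ be the convex hull of $\Phi\cup-\Phi$. It contains the constant 1. By multilinearity, it also contains (4) when the $g_{c'}$ take values in $[0,1]$.

We first show that, for every fixed radius, Ψ has an $L_1$-net of $e^{o(N)}$ functions with values in $[-1,1]$. Put $p=K^{-1/(2M)}$. Given φ, keep each line in the supports of the $g_{c'}$ independently with probability p. Evaluate (4) on the kept supports and multiply by $p^{-(M-1)}$, obtaining $\varphi'$.

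Apart from ℓ itself, the lines through distinct points of ℓ are distinct. Hence $\varphi'(\ell)$ is an average of K independent terms. It has mean $\varphi(\ell)$ and variance at most $p^{-M}/K=K^{-1/2}$. By Markov's inequality, some outcome keeps at most $3pMN$ lines and has $\|\varphi-\varphi'\|_1\le3K^{-1/4}$.

There are only $e^{o(N)}$ sets of at most $3pMN$ lines. Truncating $\varphi'$ at 1 therefore gives a net for Φ. By random sampling, every member of Ψ is within $j^{-1/2}$ of an average of j members of $\Phi\cup-\Phi$. Taking j to be a large constant gives the net for Ψ.

Let $\nu=\mathbf 1_{R_c}/\rho$ and $\zeta=\varepsilon\rho^M/(2M)$, and write $\psi_+=\max(\psi,0)$. For a fixed ψ with values in $[-1,1]$, Hoeffding's inequality gives
$$\Pr[\langle\nu-1,\psi_+\rangle>\zeta/2]\le e^{-\zeta^2\rho^2N/2}.$$
Take a union bound over a net of radius $\rho\zeta/2$. With probability $1-o(1)$, for every color we have $\mathbb E\nu\ge1-\zeta$ and
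$$\langle\nu-1,\psi_+\rangle\le\zeta\quad\text{for all }\psi\in\Psi .$$

Now let $F\subseteq R_c$ and $\nu_F=\mathbf 1_{R_c\setminus F}/\rho$, so that $0\le\nu_F\le\nu$. The minimax theorem gives
$$\min_{g:\mathcal L_c\to[0,1]}\ \max_{\psi\in\Psi}\langle\nu_F-g,\psi\rangle=\max_{\psi\in\Psi}\bigl(\langle\nu_F,\psi\rangle-\langle1,\psi_+\rangle\bigr)\le\zeta .$$
Take a minimizer g and set $f_{c,F}(x)=1-g(\ell_c(x))$. The test $\psi=1$ gives $\mathbb Ef_{c,F}\le|F|/(\rho N)+2\zeta$.

Finally, in $\mathbb E_x\prod_{c\in C}\nu_{F_c}(\ell_c(x))$, replace the factors by their minimizers one at a time. At each step the other factors take values in $[0,1/\rho]$. Their product, averaged along the lines of the current color, is thus $\rho^{-M}$ times a member of Ψ. The total change is at most $M\rho^{-M}\zeta\le\varepsilon$. ∎

We now choose the points that will become records. An index α below stands for a kind of element, and $C_\alpha$ lists the colors of the sets containing it.

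**LEMMA 4.5:** *Fix $M\ge2$, $h\ge1$, $\eta\in(0,1)$ and a finite nonempty list $(C_\alpha)_{\alpha\in\mathcal A}$ of subsets of $[M]$. For all sufficiently large K, every $(M,K)$-line system has a rational $r\ge1/\eta$, sets $R_c\subseteq\mathcal L_c$, disjoint sets $P_\alpha\subseteq X$, and functions $f_{c,F}:X\to[0,1]$ for $F\subseteq R_c$, with the following properties.*

*(a) If $x\in P_\alpha$ and $c\in C_\alpha$, then $\ell_c(x)\in R_c$. If distinct points $x\in P_\alpha$ and $x'\in P_{\alpha'}$ lie on a common line of color c, then $c\in C_\alpha\cap C_{\alpha'}$.*

*(b) We have $|R_c|\ge r/2$ and $|P_\alpha|\le(1+\delta)hr$. For $c\in C_\alpha$, at most $(e^{-\delta^2h/16}+\eta)r$ lines of $R_c$ contain fewer than $(1-\delta)h$ points of $P_\alpha$.*

*(c) $\mathbb E_xf_{c,F}(x)\le|F|/r+\eta$.*

*(d) Let $J\subseteq\mathcal A$ and $F_c\subseteq R_c$ be arbitrary. Let Z count the pairs $(\alpha,x)$ with $\alpha\in J$, $x\in P_\alpha$ and $\ell_c(x)\notin F_c$ for all $c\in C_\alpha$. Then*
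$$hr\sum_{\alpha\in J}\mathbb E_x\prod_{c\in C_\alpha}\bigl(1-f_{c,F_c}(x)\bigr)\le2Z+2\ln M\sum_c|F_c|+9r .$$

**Proof:** Fix a positive rational $\rho\le\eta/(16M|\mathcal A|^2h^2)$ and put $r=\rho N$, which tends to infinity. Apply Lemma 4.4 with $\varepsilon=\eta/(h|\mathcal A|)$. With probability $1-o(1)$, this gives (c), and $r/2\le|R_c|\le2r$ for all c. Write $R=(R_c)_c$ and $\nu_c=\mathbf 1_{R_c}/\rho$.

Call x *eligible* for α if $\ell_c(x)\in R_c$ for all $c\in C_\alpha$. Put each eligible x into $P_\alpha$ independently with probability $h\rho^{1-|C_\alpha|}/K$. This is at most 1 for large K. The overall probability that $x\in P_\alpha$ is $h\rho/K$. We analyze this sample and then delete a few points.

*Sizes.* Given R, the mean of $|P_\alpha|$ is $hr\,\mathbb E_x\prod_{c\in C_\alpha}\nu_c(\ell_c(x))$. The average over x has mean 1. Its variance is $O(1/N)$, because each of the NK points shares a line with at most MK points. By Chebyshev's inequality, applied to R and then to the sample, $|P_\alpha|\le(1+\delta)hr$ with probability $1-o(1)$.

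For $c\in C_\alpha$ and $\ell\in R_c$, the mean of $|P_\alpha\cap\ell|$ given R is
$$h\,\mathbb E_{x\in\ell}\prod_{c'\in C_\alpha\setminus\{c\}}\nu_{c'}(\ell_{c'}(x)).$$
This expression has mean h and variance $O(1/K)$. With probability $1-o(1)$, it is at least $(1-\delta/2)h$ for all but $o(N)$ lines.

By the Chernoff bound, each line of $R_c$ with such a mean receives fewer than $(1-\delta)h$ points with probability at most $e^{-\delta^2h/16}$. Given R, these events are independent, since the lines are disjoint. With probability $1-o(1)$, at most $(e^{-\delta^2h/16}+\eta/2)r$ lines of $R_c$ receive too few points. Here we used $|R_c|=(1+o(1))r$.

*Uncovered points.* Fix R and J. For $F=(F_c)_c$, put $|F|=\sum_c|F_c|$. Let $Z_F$ be the count in (d) before any deletion, and let $\bar Z_F$ be its mean given R. Since $Z_F$ is a sum of independent indicators, $\mathbb Ee^{-Z_F}\le e^{-\bar Z_F/2}$. Thus
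$$\mathbb E\sum_FM^{-|F|}e^{\bar Z_F/2-Z_F}\le(1+1/M)^{2Mr}\le e^{2r}.$$
With probability at least $1-2^{|\mathcal A|}e^{-r}$, the sum is at most $e^{3r}$ for every J. In that case, for all J and F,
$$\bar Z_F\le2Z_F+2|F|\ln M+6r.\tag{5}$$
Moreover,
$$\bar Z_F=hr\sum_{\alpha\in J}\rho^{-|C_\alpha|}\Pr_x\bigl[\ell_c(x)\in R_c\setminus F_c\text{ for all }c\in C_\alpha\bigr].$$
By Lemma 4.4, the left side of (d) is at most $\bar Z_F+r$.

*Conflicts.* An ordered pair of distinct samples $(\alpha,x),(\alpha',x')$ is a *conflict* in either of the following cases.

- **When $x=x'$:** The expected number of these conflicts is $O(N/K)=o(r)$.
- **When $x\ne x'$ lie on a line of color $c\notin C_\alpha$:** No line is needed for the eligibility of both points. They are therefore both sampled with probability $(h\rho/K)^2$. The expected number is at most $|\mathcal A|^2\cdot NK\cdot MK\cdot(h\rho/K)^2\le\eta r/16$.

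With probability at least $3/4-o(1)$, there are at most $\eta r/4$ conflicts. Fix an outcome in which this and all the preceding estimates hold. Delete both samples of every conflict.

The sets $P_\alpha$ are now disjoint and satisfy (a). At most $\eta r/2$ samples were deleted, so (b) holds. Finally $Z_F\le Z+r$, and (5) gives (d). ∎

### 4.3 GEN-TABLE: From Set Cover to a Table

**Parameters:** With the parameters of Lemma 3.5, put
$$L=\lambda\Delta,\qquad M=(\lambda\Delta|\Sigma|)^L,\qquad h_0=100\lambda^3\Delta\ln M .$$
Since $\ln M\le\lambda^{O(1)}$, there is an absolute constant $C_1$ with $Lsh_0\le e^\lambda\lambda^{C_1}$. Given k, set
$$\lambda=\lfloor\ln k-C_1\ln\ln k\rfloor,\qquad h=\frac{k}{(1-\delta)Ls},\qquad\eta=\frac1{k^3M}.$$
Let k be large enough that $\lambda\ge20$ and $\ln k\le2\lambda$. Then
$$h\ge h_0,\qquad Ls\le k,\qquad e^{-\delta^2h/16}\le k^{-3}.\tag{6}$$

**The product instance:** We use an L-fold Cartesian product of the gadget instance. For a tuple $\mathbf u$, let $\mathbf u_{-i}$ be the tuple without its i-th entry.

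**DEFINITION 4.6:**

- *A **site** is a tuple $\mathbf u\in U^L$.*
- *A **block on axis i** is a triple $b=(i,v,\mathbf u_{-i})$ with $v\in V$. Its members are the sites obtained by inserting a member of v at position i. Its **elements** are the pairs $(b,\omega)$ with $\omega\in[B]$.*
- *A **candidate** is a pair $(\mathbf u,\boldsymbol\sigma)\in U^L\times\Sigma^L$. It contains the element $((i,v,\mathbf u_{-i}),\omega)$ whenever $(v,\omega)\in E(u_i,\sigma_i)$.*
- *A **region** is a tuple $\mathbf v\in V^L$. It contains each site $\mathbf u$ in which every $u_j$ is a member of $v_j$. For each such site and each i, it contains the block $(i,v_i,\mathbf u_{-i})$ and its elements.*

There are $Ls|U|^L$ elements, and each candidate contains Ls of them. A site lies in $\Delta^L$ regions, and a block lies in $\Delta^{L-1}$ regions. A region that contains a block contains all its members.

**Colors and kinds:** Greedily choose $\chi:U\to[\lambda\Delta]$ so that the members of each gadget get distinct values. The *color* of a candidate is $((\chi(u_i),\sigma_i))_{i\in[L]}$, which we regard as a number in $[M]$. For an element e, let $C(e)$ be the set of colors of the candidates containing e. The *kind* of $e=((i,v,\mathbf u_{-i}),\omega)$ is
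$$\alpha(e)=(i,\chi(\mathbf u_{-i}),\omega,C(e)).$$
Distinct candidates whose sites lie in one region have distinct colors. Distinct elements of one region have distinct kinds.

Let $\mathcal A=[L]\times[\lambda\Delta]^{L-1}\times[B]\times2^{[M]}$, and let $C_\alpha$ be the last entry of α. Choose K large enough for Lemma 4.5. Take X and $\mathcal Q$ from Lemma 4.3, and apply Lemma 4.5 to X. These objects depend only on k, so they are fixed parts of the reduction. The table is built as in Figure 1, in polynomial time for fixed k.

```
Procedure GEN-TABLE(gadget instance)
begin
1. Form the product instance and compute χ
2. for each element e and each point x in P_α(e) do
3.     Create a record (e, x)
4. for each region v and each Q in the list of Lemma 4.3 do
5.     Create an attribute whose value on (e, x) is 1
       if e is in v and x is in Q, and is 0 otherwise
6. return the table T0
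end
```
**Figure 1: The procedure GEN-TABLE**

A record inherits its block, axis and regions from its element. For a group S, let $S_{\mathbf v}\subseteq X$ be the set of points of its records in region $\mathbf v$. Distinct records of a region have distinct points, because the sets $P_\alpha$ are disjoint. With $\kappa=\Delta^Lq_0$, define the *width*
$$w(S)=\frac{\mathrm{ones}(S)}{\kappa}=\Delta^{-L}\sum_{\mathbf v}\mu(S_{\mathbf v}).\tag{7}$$
Width is monotone and subadditive. A single record has width $\delta/\Delta\le\delta$.

Let $n_0$ be the number of records and put $g=r|U|^L$. By Lemma 4.5(b) and (6), every $P_\alpha$ with $C_\alpha\neq\emptyset$ has at least $(1-\delta)h$ points. Any one candidate contains Ls elements of such kinds. Together with the upper bound on $|P_\alpha|$, this gives
$$k\le n_0\le(1+\delta)hLs\,g\le(1+3\delta)kg,\qquad g\ge k^3.\tag{8}$$

**DEFINITION 4.7:** *A canonical group is specified by a candidate $(\mathbf u,\boldsymbol\sigma)$, of color c, and a line $\ell\in R_c$. It consists of the records $(e,x)$ such that the candidate contains e and $x\in\ell$. Different specifications count as different canonical groups.*

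A canonical group occurs only in the $\Delta^L$ regions containing $\mathbf u$, and all its points lie on ℓ. By Lemma 4.3(a), its width is at most 1.

### 4.4 Completeness and Soundness

We first turn an exact cover into a cheap anonymization.

**LEMMA 4.8:** *In the YES case, $T_0$ has a $(k,2k-1)$-partition Π with*
$$\sum_{S\in\Pi}|S|\,w(S)\le(1+4\delta)kg .$$

**Proof:** For each site $\mathbf u$, select the candidate with $\sigma_i=\sigma^*(u_i)$ for all i. These candidates partition the elements. By Lemma 4.5(a), their canonical groups partition the records.

If one of these groups has fewer than $k=(1-\delta)hLs$ records, then one of the Ls elements of its candidate contributes fewer than $(1-\delta)h$. By Lemma 4.5(b) and (6), the number of such groups is at most $|U|^L\cdot Ls\cdot2k^{-3}r\le2g/k^2$.

Put their records into a pool. Split every other group into groups with sizes in $[k,2k-1]$. If the pool is nonempty and has fewer than k records, move one of these groups into it. Such a group exists because $n_0\ge k$. Now split the pool in the same way.

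Groups outside the pool have width at most 1 and contribute at most $n_0$. The pool has at most $2g/k+2k\le4g/k$ records, in groups of width at most $2k\delta$. It contributes at most $8\delta g\le\delta kg$. The claim follows from (8). ∎

For the converse we must handle arbitrary groups. Say that a canonical group is *i-heavy for S* if it shares more than $\lambda^2$ records with S inside a single block on axis i. Let $\mathcal H_i(S)$ be the set of these canonical groups. The next lemma shows that S behaves essentially like a union of $w(S)$ canonical groups.

**LEMMA 4.9:** *Let $|S|\le2k$.*

*(a) $\displaystyle\frac1L\sum_{i=1}^L|\mathcal H_i(S)|\le\frac{w(S)}{1-4\delta}$.*

*(b) For each i, at most $2\lambda^2\Delta\,w(S)$ records of S on axis i lie in no member of $\mathcal H_i(S)$.*

**Proof:** Consider a canonical group $(\mathbf u,\boldsymbol\sigma,\ell)$ that is i-heavy for exactly j values of i. Fix a witnessing block on each of these axes. A random region containing $\mathbf u$ contains each of these blocks independently with probability $1/\Delta$. By concavity, it contains at least one with probability
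$$1-(1-1/\Delta)^j\ge\frac jL\bigl(1-e^{-L/\Delta}\bigr)\ge(1-\delta)\frac jL .$$
In such a region $\mathbf v$, the line ℓ contains more than $\lambda^2$ points of $S_{\mathbf v}$.

Within a region, the color of ℓ determines the candidate, so different canonical groups give different lines. Lemma 4.3(b) and (7) now give
$$w(S)\ge(1-3\delta)(1-\delta)\frac1L\sum_i|\mathcal H_i(S)|,$$
which proves (a).

Let $S'$ be the set of records counted in (b). Suppose that a line ℓ of color c contains more than $\lambda^2$ points of $S'_{\mathbf v}$. By Lemma 4.5(a), we have $\ell\in R_c$, and $c\in C(e)$ for each corresponding record $(e,x)$.

Each of these elements thus lies in a candidate of color c whose site is in $\mathbf v$. There is only one such candidate $(\mathbf u,\boldsymbol\sigma)$. There is also only one block of $\mathbf v$ on axis i with member $\mathbf u$. Hence $(\mathbf u,\boldsymbol\sigma,\ell)$ is i-heavy for S, which contradicts the definition of $S'$.

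Lemma 4.3(c) therefore applies in every region. Each record lies in $\Delta^{L-1}$ regions, so $w(S)\ge w(S')\ge|S'|/(2\lambda^2\Delta)$. ∎

**LEMMA 4.10:** *In the NO case, every partition Π of $T_0$ into groups of size at most 2k satisfies*
$$W:=\sum_{S\in\Pi}w(S)\ge(\lambda-10)g .$$

**Proof:** By Lemma 4.9(a), there is an axis i such that $\mathcal H=\bigcup_{S\in\Pi}\mathcal H_i(S)$ has size at most $W/(1-4\delta)$. Let Z be the number of records on axis i that lie in no member of $\mathcal H$. By Lemma 4.9(b), $Z\le2\lambda^2\Delta W$.

For a candidate of color c, let $F\subseteq R_c$ be the set of lines with which it occurs in $\mathcal H$. Associate the function $f_{c,F}$ with this candidate. Now draw one uniform point $x\in X$. Given x, select each candidate independently with probability equal to the value of its function at x.

Let $Y_1$ be the number of selected candidates. Let $Y_2$ be the number of elements on axis i that lie in no selected candidate. For each fixed $\mathbf u_{-i}$, the selected candidates give a family of sets $E(u_i,\sigma_i)$ in the gadget instance. This family covers $(v,\omega)$ exactly when a selected candidate contains $((i,v,\mathbf u_{-i}),\omega)$. The NO condition, summed over $\mathbf u_{-i}$, gives
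$$Y_1+Y_2\ge(\lambda-3)|U|^L.\tag{9}$$

By Lemma 4.5(c),
$$r\,\mathbb EY_1\le|\mathcal H|+\eta|\Sigma|^Lg\le|\mathcal H|+g/2 .$$

To bound $\mathbb EY_2$, consider a block on axis i. The candidates at its member sites have distinct colors. They therefore specify one set $F_c$ for each color, where unused colors get the empty set. Apply Lemma 4.5(d) with these sets, taking J to be the set of kinds in the block. The left side is hr times the expected number of uncovered elements of the block. The count on the right is the number of its records that lie in no member of $\mathcal H$.

Sum over the blocks on axis i. There are at most $\Delta|U|^L$ of them, and each site is a member of Δ of them. Using $h\ge h_0$, we obtain
$$r\,\mathbb EY_2\le\frac{2Z+2\Delta|\mathcal H|\ln M+9\Delta g}{h}\le\delta W+\delta|\mathcal H|+g/2 .$$
Together with (9), this gives
$$(\lambda-4)g\le(1+\delta)|\mathcal H|+\delta W\le\frac{1+2\delta}{1-4\delta}\,W .$$
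Hence $W\ge(\lambda-4)(1-6\delta)g\ge(\lambda-10)g$. ∎

### 4.5 Reducing the Number of Attributes

Every record of $T_0$ has only a constant number of 1's. We can therefore hash the attributes together and nearly preserve all widths. This gives the main theorem.

**THEOREM 4.11:** *There are absolute constants C and $k_0$ such that the following holds for every fixed $k\ge k_0$. Given a binary table with n records and at most $\log_2n$ attributes, and a number $\tau>0$, it is NP-hard to distinguish these cases:*

- *some $(k,2k-1)$-partition has $\mathrm{cost}(\Pi)\le k\tau$;*
- *every $(k,2k-1)$-partition has $a(\Pi)>(\ln k-C\ln\ln k)\,\tau$.*

**Proof:** Let $T_0$ have $m_0$ attributes. Each record has exactly $c_0=\kappa\delta/\Delta$ ones, a number depending only on k. Put
$$\varepsilon=\frac{\delta}{2kc_0},\qquad q=4^{1/\varepsilon},\qquad d=\lceil\log_2m_0\rceil .$$
Assign a word of $[q]^d$ to each attribute so that any two words agree in at most $\varepsilon d$ positions. Each chosen word excludes at most $2^dq^{(1-\varepsilon)d}=q^d/2^d$ words. The greedy choice therefore succeeds, and it takes polynomial time.

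Replace the attributes by $m=qd$ new ones. The new attribute $(j,y)$ is the OR of the old attributes whose word has the symbol y in position j. A group S with at most 2k records had at most $2kc_0$ old attributes containing a 1. Counting collisions among their words shows that, in the new table,
$$(1-\delta)\,d\kappa\,w(S)\le\mathrm{ones}(S)\le d\kappa\,w(S).\tag{10}$$

Add $\max(2^m,k)$ dummy records consisting only of 1's. Then $m\le\log_2n$, and the size of the table is still polynomial for fixed k. Set $\tau=(1+4\delta)\,d\kappa g$.

In the YES case, group the dummy records among themselves at no cost. Lemma 4.8, (1) and (10) give a partition of cost at most $k\tau$.

In the NO case, take any $(k,2k-1)$-partition Π. For $S\in\Pi$, let $S^\circ$ be its set of original records, and suppose that $S^\circ\ne\emptyset$.

- **When S contains a dummy record:** An original record has at most $dc_0$ ones. Thus $a(S)\ge d(q-c_0)\ge2kdc_0\ge d\kappa\,w(S^\circ)$.
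- **When $S=S^\circ$:** By (1) and (10), $a(S)\ge d\kappa\bigl((1-\delta)w(S)-\delta\bigr)$. There are at most $n_0/k\le2g$ such groups.

The sets $S^\circ$ partition the original records into groups of size at most 2k. By Lemma 4.10,
$$a(\Pi)\ge d\kappa g\bigl((1-\delta)(\lambda-10)-2\delta\bigr)\ge(\lambda-11)\,d\kappa g>(\lambda-15)\,\tau .$$
Since $\lambda\ge\ln k-C_1\ln\ln k-1$, the theorem follows from Lemma 3.5. ∎

## 5. APPROXIMATION THRESHOLDS

We now compare the lower bound with the known algorithms.

**COROLLARY 5.1:** *For every fixed $k\ge k_0$, both k-anonymity and the k-minimum suppression length sum problem are NP-hard to approximate within $\ln k-C\ln\ln k$. This holds for binary tables with at most $\log_2n$ attributes.*

**Proof:** Use $\mathrm{cost}(\Pi)\ge k\,a(\Pi)$. In the first case of Theorem 4.11, the two optima are at most $k\tau$ and τ, respectively. In the second case, each exceeds its bound by more than the stated factor. ∎

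Thus, for large fixed k and assuming P ≠ NP, the best polynomial-time ratios lie in the following ranges.

| Problem | Lower bound | Upper bound [22] |
|---|---|---|
| k-minimum suppression length sum | $\ln k-O(\ln\ln k)$ | $1+\ln 2k$ |
| k-anonymity | $\ln k-O(\ln\ln k)$ | $2(1+\ln 2k)$ |

The hard tables have at most $3^m\le n^2$ itemsets. The lower bound therefore holds even if all frequent itemsets are given with the input.

The bound also applies to generalization hierarchies, which include suppression as a special case. It applies to ℓ-diversity [19] with $\ell=k$ as well, by giving each record its own sensitive value.

Lemma 4.10 does not use a lower bound on group sizes. This gives a further consequence.

**COROLLARY 5.2:** *Consider partitioning a family of finite sets into blocks of at most b sets, so as to minimize the sum of the sizes of the unions of the blocks. For fixed b, this problem has a polynomial-time $(1+\ln b)$-approximation. For all sufficiently large fixed b, it is NP-hard to approximate within $\ln b-O(\ln\ln b)$.*

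**Proof:** Greedy weighted set cover has ratio at most $1+\ln b$ when its sets have size at most b [8]. Run it on all possible blocks and then remove repetitions, which cannot increase the cost.

For hardness, take $k=\lceil b/2\rceil$, so that $2k-1\le b\le2k$. Represent each record of $T_0$ by the set of attributes in which it has a 1. The optimum is at most $(1+4\delta)\kappa g$ in the YES case by Lemma 4.8. It is at least $(\lambda-10)\kappa g$ in the NO case by Lemma 4.10. ∎

## 6. CONCLUSION

Greedy set cover has given the best known approximation ratio for k-anonymity with fixed k since 2007. We showed that, for large k, its logarithmic ratio cannot be improved by more than a factor of $2+o(1)$ unless P = NP. For the suppression length sum, even the leading constant is optimal.

The remaining factor of 2 comes from passing between $a(\Pi)$ and $\mathrm{cost}(\Pi)$, since a group may have almost 2k records. We do not know whether it is necessary. The constants in our reduction are very large, so the best ratios for small values of k also remain open.
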